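# Stochastic Gradient Descent Beyond the Linear Bigram Model: One-Hot Extremality and Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch SGD is exactly solvable on the linear bigram model because the inputs are one-hot. We ask where this solution lies among all unit-norm feature distributions with the same covariance spectrum, and show that it is the extreme case. For every step size, batch size and horizon, one-hot inputs maximize the part of an isotropic initial error that survives training. For single-sample updates and a Poisson number of steps, the comparison holds in distribution: the number of unlearned directions is stochastically dominated by the number of tokens missing from a text. The proof replaces SGD, exactly, by gradient flow interrupted by random reflections. Under label noise, one-hot inputs give the highest noise floor for the last iterate but the lowest asymptotic variance for the Polyak average. They also maximize the noiseless critical batch size, which the spectrum determines up to a sharp factor of four. None of these results needs a kurtosis assumption.

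## 1. Introduction

Predictions for learning curves and batch sizes are usually derived in solvable models. The linear bigram model of Kunstner and Bach [8] is one of them. Its inputs are one-hot tokens with frequencies $\pi_1,\dots,\pi_V$, so all mini-batch Hessians commute. Bian, Drusvyatskiy and Wang [2] use this to compute the risk of mini-batch SGD exactly. With step size $\eta$ and batch size $b$, the second moment of row $i$ contracts by

$$a_i=(1-\eta\pi_i)^2+\frac{\eta^2}{b}\pi_i(1-\pi_i). \tag{1}$$

Discrete features have also been used to study learning-rate schedules [3].

Now replace the tokens by arbitrary unit vectors whose covariance has eigenvalues $\pi_i$. The Hessians stop commuting, and error moves between eigendirections in a way that depends on fourth moments. The bigram formulas still make sense, since they involve only the spectrum. *Do they say anything exact about these other features?*

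Existing theory does not answer this. The standard assumption-free analysis, from the literature on the randomized Kaczmarz method, contracts the squared error by the single worst factor $\max_i a_i$ [11, 15]. Bounds for random matrix products likewise control each factor through operator norms [6]. The mean error can be followed mode by mode [13], but exact second moments require the full fourth-moment tensor [1]. Analyses that resolve the whole spectrum typically assume bounded kurtosis [18], whereas one-hot inputs have kurtosis $1/\pi_V$. The closest work is that of De Sa, Ahle, Bulatov and Ré [4], who obtain power-law asymptotics for unit-norm features under a near-Gaussian fourth-moment condition.

We show that the bigram formulas are the exact extreme values over all such features. In particular, the standard bound $V\max_i a_i^T$ improves to $\sum_i a_i^T$, which cannot be improved further.

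Several known ideas enter the proofs. Our mean-square bound is a noncommutative analogue of the bound on walks in a graph by powers of its degrees [5]. Our comparison in distribution ends with a theorem of Pledger and Proschan [12]. It begins by splitting an SGD step into damping and a random reflection, much as dephasing is represented by random unitaries in open quantum systems. Random reflections alone were studied as a linear solver in [14].

Our contributions are as follows.

1. **Exact worst case in mean square** (Theorem 3). One-hot inputs maximize the surviving error for all $\eta$, $b$ and $T$. Generically they are the only maximizers.
2. **Comparison in distribution** (Theorem 4). At a Poisson horizon, single-sample SGD on any features is dominated by a coupon collector. Proposition 6 gives sharp higher moments at a fixed horizon.
3. **Opposite extremes under label noise** (Theorem 7). One-hot inputs are asymptotically worst for the last iterate and best for the Polyak average.
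4. **Critical batch size** (Proposition 9). The bigram model has the largest noiseless critical batch size. If $\pi_1\le1/2$, every other design has at least a quarter of it.

## 2. Model and SGD Dynamics

Fix $V\ge2$ and $\pi_1\ge\dots\ge\pi_V>0$ with $\sum_i\pi_i=1$.

**Assumption 1 (Unit-norm features with a given spectrum)** *The input $x\in\mathbb R^V$ satisfies $\|x\|=1$ and $\mathbb E[xx^\top]=D=\mathrm{diag}(\pi_1,\dots,\pi_V)$. The label is $y=W^{\star\top}x+\xi$, where $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\|\xi\|^2\mid x]=\sigma^2$.*

We call the law of $x$ the *design*. Taking $D$ diagonal is only a choice of basis. A design is *one-hot* if $x\in\{\pm e_i\}$ with probability $\pi_i$. The model of [2] is one-hot with $\sigma^2=1-\rho$, where $\rho$ is the common squared norm of the rows of $W^\star$.

Write $\Delta_t=W_t-W^\star$, $\gamma=\eta/b$ and $\phi_i=1-\eta\pi_i$. Online mini-batch SGD on the squared loss is

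$$\Delta_{t+1}=A_t\Delta_t+\gamma\sum_{\ell=1}^b x_t^{(\ell)}\xi_t^{(\ell)\top},\qquad A_t=I-\gamma\sum_{\ell=1}^b x_t^{(\ell)}x_t^{(\ell)\top}.$$

The excess risk is $\mathcal E(W)=\frac12\|D^{1/2}(W-W^\star)\|_F^2$, and the Polyak average is $\bar W_T=T^{-1}\sum_{t<T}W_t$.

The initial error is propagated by $\Pi_T=A_{T-1}\cdots A_0$. Thus $V^{-1}\mathbb E\|\Pi_T\|_F^2$ is the fraction of an isotropic initial squared error that survives. The case $b=\eta=1$ includes the randomized Kaczmarz method for any matrix $B$ of full column rank, with $D=B^\top B/\|B\|_F^2$.

**Lemma 2 (Second-moment structure)** *Let $M(Y)=\mathbb E[A_0YA_0]$ and $\Sigma_t=\mathbb E[\Delta_t\Delta_t^\top]$. For every design,*

$$\Sigma_{t+1}=M(\Sigma_t)+\eta\gamma\sigma^2D,\qquad M(I)=\mathrm{diag}(a_1,\dots,a_V),$$

$$\mathbb E[\mathcal E(\bar W_T)]=\frac1{2T^2}\sum_{t<T}\sum_{i}\pi_i w_{i,t}(\Sigma_t)_{ii},\qquad w_{i,t}=1+2\sum_{k=1}^{T-1-t}\phi_i^k. \tag{2}$$

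So $M(I)$ is the same for all designs, although $M^2(I)$ is not.

## 3. Main Results

We begin with the surviving error. The first result needs no stability condition.

**Theorem 3 (Mean-square comparison)** *For every design and all $\eta>0$, $b\ge1$, $T\ge0$,*

$$\sum_{i=1}^V\phi_i^{2T}\ \le\ \mathbb E\|\Pi_T\|_F^2\ \le\ \sum_{i=1}^V a_i^T. \tag{3}$$

*More generally, for each $k$, the $k$ largest eigenvalues of $\mathbb E[\Pi_T\Pi_T^\top]$ sum to at most the sum of the $k$ largest $a_i^T$. One-hot designs attain these upper bounds. If the $a_i$ are distinct and $T\ge3$, no other design attains the upper bound in (3).*

The lower bound is the gradient descent value and follows from Jensen's inequality. For $b=1$ we have $a_i=1-\nu\pi_i$, where

$$\nu:=\eta(2-\eta).$$

On the slow modes, the two sides of (3) therefore run on the clocks $2\eta T$ and $\nu T$. The first clock is the one found in [4] for near-Gaussian features. The second is the exact worst case when that assumption is dropped.

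For one-hot inputs with $b=\eta=1$, the matrix $\Pi_T$ projects onto the tokens not yet seen. To count unlearned directions in general, take $b=1$ and $0<\eta<2$, and let $\lambda\in[0,1]^V$ be the squared singular values of $\Pi_T$. Given $\Pi_T$, let $U$ be a sum of independent $\mathrm{Bernoulli}(\lambda_i)$ variables.

**Theorem 4 (Comparison in distribution)** *Let $b=1$ and $0<\eta<2$, and let $T\sim\mathrm{Poisson}(\tau)$ be independent of the data. Let $Z_i\sim\mathrm{Bernoulli}(e^{-\nu\tau\pi_i})$ be independent. For every design and every $k$,*

$$\mathbb P(U\ge k)\le\mathbb P(Z_1+\dots+Z_V\ge k),$$

*with equality for one-hot designs.*

The sum $\sum_iZ_i$ is the number of tokens missing from an i.i.d. text of $\mathrm{Poisson}(\nu\tau)$ length.

The proof also explains why one-hot inputs are extreme. For any quadratic function of the minors of $\Pi_T$, SGD is equivalent in expectation to gradient flow at speed $\nu/2$, interrupted at rate $\eta^2/4$ by reflections $I-2xx^\top$. The flow is the same for every design. The reflections remove no error, but they can turn slow directions into fast ones. One-hot reflections only flip signs, so they never do this.

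**Corollary 5 (Coupon-collector bounds)** *In the setting of Theorem 4, let $\Phi:[0,1]^V\to\mathbb R$ be symmetric, nondecreasing, and convex in each coordinate. Then $\mathbb E\Phi(\lambda)\le\mathbb E\Phi(Z)$. In particular,*

$$\mathbb E\|\Pi_T\|_{\mathrm{op}}^2\le1-\prod_{i=1}^V\big(1-e^{-\nu\tau\pi_i}\big).$$

*For $\eta=1$, one-hot designs attain all these bounds. Moreover, $\dim\mathrm{span}(x_0,\dots,x_{T-1})$ stochastically dominates the number of distinct tokens in $T$ draws from $\pi$.*

Singular values decrease along the run. Hence, at a fixed horizon $T$, the bound of Theorem 4 holds for every $\tau$ after dividing its right side by $\mathbb P(\mathrm{Poisson}(\tau)\le T)$. Two families of moments need no such correction. Below, $\mathsf e_k$ is the $k$th elementary symmetric polynomial and $\|\cdot\|_p$ is the Schatten norm.

**Proposition 6 (Higher moments at a fixed horizon)** *For bounded i.i.d. positive semidefinite matrices $B_t$ and every $p\ge2$,*

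$$\mathbb E\|B_T\cdots B_1\|_p^p\le\operatorname{tr}\big[(\mathbb E B_1^p)^T\big]. \tag{4}$$

*For SGD with $b=1$ and $0<\eta\le1$, every design satisfies*

$$\mathbb E\|\Pi_T\|_p^p\le\sum_i\big(1-\pi_i+\pi_i(1-\eta)^p\big)^T,\qquad \mathbb E\,\mathsf e_k(\lambda)\le\sum_{|S|=k}\Big(1-\nu\sum_{i\in S}\pi_i\Big)^T,$$

*and one-hot designs attain both bounds.*

We next add label noise, in the step-size range of the variance law in [2]. The stationary second moment of row $i$ in the bigram model is

$$v_i:=\frac{\eta\gamma\sigma^2\pi_i}{1-a_i}=\frac{\gamma\sigma^2}{2-\gamma-(1-1/b)\eta\pi_i}.$$

**Theorem 7 (Noise floor and averaged variance)** *Let $\eta\le\min\{1/\pi_1,b/2\}$. For every design and every initialization,*

$$\lim_{T\to\infty}\mathbb E[\mathcal E(W_T)]\le\frac12\sum_i\pi_iv_i,\qquad \lim_{T\to\infty}T\,\mathbb E[\mathcal E(\bar W_T)]\ge\frac1{2\eta}\sum_i(2-\eta\pi_i)v_i.$$

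*One-hot designs attain both bounds.*

Averaging thus reverses the comparison. The second expression is the $1/T$ coefficient of the exact formula in [2], which is therefore a sharp lower bound for all unit-norm features. At finite horizons that formula is accurate up to a constant, but it is not a one-sided bound.

**Proposition 8 (Averaged risk at a finite horizon)** *Let $\eta\le\min\{1/\pi_1,b/2\}$, $\Sigma_0=\rho I$ and $\sigma>0$.*

*(a) The bias $\mathcal E(\mathbb E\bar W_T)$ does not depend on the design. The variance $\mathbb E[\mathcal E(\bar W_T)]-\mathcal E(\mathbb E\bar W_T)$ is within a factor $1+\max\{\rho/\sigma^2,2\gamma\}$ of its one-hot value.*

*(b) Suppose that $b=1$, $\rho\ne v_1$, the $\pi_i$ are distinct, and the design is not one-hot. Then the difference between $\mathbb E[\mathcal E(\bar W_T)]$ and its one-hot value has opposite signs at $T=3$ and at all large $T$.*

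Part (a) uses a standard covariance bound in the style of [7]. It carries the scaling laws of [2], and the bias–variance balance derived from them, over to every design.

Finally, we consider the noiseless problem, where the gradient noise comes entirely from the design. Following [10], we define the critical batch size as the fewest samples divided by the fewest steps. Fix $\varepsilon\in(0,1)$. Let $N_\varepsilon$ be the least $bT$ such that $\mathbb E\|\Pi_T\|_F^2\le\varepsilon V$ for some constant step size. Let $T_\varepsilon$ be the least number of steps in which constant-step gradient descent meets the same target. Set $b_{\mathrm{crit}}=N_\varepsilon/T_\varepsilon$.

**Proposition 9 (Critical batch size)** *For one-hot designs, $N_\varepsilon$ equals $N^\circ_\varepsilon:=\min\{N:\sum_i(1-\pi_i)^N\le\varepsilon V\}$. Put $b^\circ_{\mathrm{crit}}=N^\circ_\varepsilon/T_\varepsilon$. If $\pi_1\le1/2$, every design satisfies*

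$$\tfrac14\,b^\circ_{\mathrm{crit}}\le b_{\mathrm{crit}}\le b^\circ_{\mathrm{crit}},$$

*and neither constant can be improved. The upper bound holds for all $\pi$.*

## 4. Examples

We illustrate the results with three calculations, in place of experiments.

**Two tokens.** Let $x=(\sqrt{\pi_1},\pm\sqrt{\pi_2})$ with a fair sign, and let $b=\eta=1$. For $T\ge1$ we have $\|\Pi_T\|_F^2=\prod_{t<T-1}\langle x_t,x_{t+1}\rangle^2$, with mean $(\pi_1^2+\pi_2^2)^{T-1}$. The bigram value is $\pi_1^T+\pi_2^T$. The two agree for $T\le2$ and differ from $T=3$ on, unless $\pi_1=\pi_2$.

**Active vocabulary.** For $b=\eta=1$, Theorem 3 places the learned dimension $V-\mathbb E\|\Pi_T\|_F^2$ between the expected numbers of distinct tokens in $T$ and in $2T$ draws. If $\pi_i\propto i^{-\alpha}$ with $\alpha>1$ and $T\le V^\alpha$, this is of order $T^{1/\alpha}$ for every design. The worst-factor bound guarantees only $O(TV^{1-\alpha})$, which vanishes as $V$ grows.

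**Zipf's law.** Let $\pi_i\propto1/i$, fix $\varepsilon$, and let $V\to\infty$. Then $b^\circ_{\mathrm{crit}}\sim4\log V$ (Appendix E). Every design with this spectrum has critical batch size between $(1-o(1))\log V$ and $(4+o(1))\log V$.

## 5. Conclusion

Among unit-norm features with a given spectrum, the linear bigram model forgets its initialization most slowly, has the highest noise floor, and has the largest noiseless critical batch size. It also has the lowest asymptotic variance after averaging. Its formulas are therefore sharp bounds for problems whose dynamics do not decouple. The exact comparison in distribution is proved only for $b=1$ and a Poisson horizon. We do not know whether it holds without correction at every fixed horizon.

## Appendix Contents

- A. Proofs for Preliminaries
- B. Proofs of the Moment Comparisons
- C. Proof of the Comparison in Distribution
- D. Proofs for Label Noise
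- E. Proofs for Critical Batch Size

## Appendix A. Proofs for Preliminaries

Throughout, $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. The classical inequalities of Ky Fan, von Neumann and Horn used below are in [9].

### A.1. Proof of Lemma 2 (Second-moment structure)

**Proof** Given the inputs, the label noises are independent and centered. This gives the recursion for $\Sigma_t$. Independence within a batch gives

$$M(Y)=(I-\eta D)Y(I-\eta D)+\eta\gamma\,\mathbb E[(xx^\top-D)Y(xx^\top-D)]. \tag{5}$$

Since $\|x\|=1$, we have $\mathbb E(xx^\top-D)^2=D-D^2$, so $M(I)=\mathrm{diag}(a_i)$. Finally, $\mathbb E[\Delta_{t+k}\Delta_t^\top]=(I-\eta D)^k\Sigma_t$. Expanding the square in $\mathcal E(\bar W_T)$ gives (2). ∎

The map $M$ is self-adjoint and preserves the positive semidefinite order. Also $M^T(I)=\mathbb E[\Pi_T\Pi_T^\top]$.

### A.2. A majorization lemma

**Lemma 10 (Powers of a positive map)** *Let $B$ be a random complex $m\times m$ matrix with $\mathbb E[BB^*]=\mathbb E[B^*B]=X$. Let $\chi_1\ge\dots\ge\chi_m$ be the eigenvalues of $X$, and put $\mathcal M(Y)=\mathbb E[BYB^*]$. For all $T$ and $k$, the $k$ largest eigenvalues of $\mathcal M^T(I)$ sum to at most $\sum_{i\le k}\chi_i^T$. In particular, independent copies of $B$ satisfy*

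$$\mathbb E\|B_T\cdots B_1\|_F^2\le\operatorname{tr}(X^T).$$

**Proof** Let $P$ and $Q$ be orthogonal projections of ranks $k$ and $j$. Positivity gives two bounds:

$$\operatorname{tr}(P\mathcal M(Q))\le\operatorname{tr}(P\mathcal M(I))=\operatorname{tr}(PX),\qquad \operatorname{tr}(P\mathcal M(Q))\le\operatorname{tr}\mathcal M(Q)=\operatorname{tr}(QX).$$

By Ky Fan's maximum principle,

$$\operatorname{tr}(P\mathcal M(Q))\le\sum_{i\le\min\{j,k\}}\chi_i. \tag{6}$$

Let $Y\succeq0$ have eigenvalues $y_1\ge\dots\ge y_m$, and set $y_{m+1}=0$. Write $Y=\sum_j(y_j-y_{j+1})Q_j$, where $Q_j$ projects onto the top $j$ eigenvectors. Summing (6) with these weights gives

$$\operatorname{tr}(P\mathcal M(Y))\le\sum_{i\le k}\chi_iy_i. \tag{7}$$

Suppose that $\sum_{i\le j}y_i\le\sum_{i\le j}\chi_i^T$ for all $j$. The $\chi_i$ are nonnegative and nonincreasing, so summation by parts bounds the right side of (7) by $\sum_{i\le k}\chi_i^{T+1}$. Maximizing over $P$ and inducting from $Y=I$ proves the lemma. ∎

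## Appendix B. Proofs of the Moment Comparisons

### B.1. Proof of Theorem 3 (Mean-square comparison)

**Proof** There are two steps.

**Step 1: The bounds.** The upper bounds are Lemma 10 with $B=A_0$ and $X=\mathrm{diag}(a_i)$. For a one-hot design the $A_t$ are independent diagonal matrices, so $M^T(I)=X^T$. The lower bound follows from

$$M^T(I)\succeq(\mathbb E\Pi_T)(\mathbb E\Pi_T)^\top=(I-\eta D)^{2T}. \tag{8}$$

**Step 2: The equality case.** Each $a_i$ is positive because $0<\pi_i<1$. Sort them as $\chi_1>\dots>\chi_V>\chi_{V+1}:=0$. Let $\mu_1\ge\dots\ge\mu_V$ be the eigenvalues of $M(X)=M^2(I)$. Von Neumann's trace inequality, Lemma 10 and summation by parts give

$$\operatorname{tr}M^T(I)=\langle M^{T-2}(I),M(X)\rangle\le\sum_i\chi_i^{T-2}\mu_i=\sum_k\big(\chi_k^{T-2}-\chi_{k+1}^{T-2}\big)\sum_{i\le k}\mu_i.$$

For $T\ge3$ all the coefficients are positive. Equality in (3) therefore forces $\sum_{i\le k}\mu_i=\sum_{i\le k}\chi_i^2$ for every $k$.

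Fix $k$, and let $P$ project onto the top $k$ eigenvectors of $M(X)$. Then (7) is an equality for $Y=X$, so (6) is an equality for each spectral projection $Q_j$ of $X$. The case $j=V$ gives $P=Q_k$. The case $j=k$ then gives

$$0=\operatorname{tr}\big(Q_kM(I-Q_k)\big)=\mathbb E\|Q_kA_0(I-Q_k)\|_F^2.$$

This holds for all $k$, so $A_0$ is almost surely diagonal. For $i\ne j$, a sum of $b$ independent copies of $x_ix_j$ is thus almost surely zero. Hence $x_ix_j=0$ almost surely, and the design is one-hot. ∎

### B.2. Proof of Proposition 6 (Higher moments)

**Proof** We treat the two families separately.

**Step 1: Schatten norms.** We use the multivariate Araki–Lieb–Thirring inequality [16] for the Frobenius norm. It states that for $0<r<1$ there is a probability density $\beta_r$ on $\mathbb R$ such that all positive definite $C_t$ satisfy

$$\log\Big\|\,\big|\textstyle\prod_tC_t^{\,r}\big|^{1/r}\Big\|_F\le\displaystyle\int\beta_r(s)\log\Big\|\textstyle\prod_tC_t^{1+\mathrm is}\Big\|_F\,ds.$$

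Assume first that the $B_t$ are positive definite and $p>2$. Take $r=2/p$ and $C_t=B_t^{p/2}$. Jensen's inequality gives

$$\|B_T\cdots B_1\|_p^p\le\int\beta_r(s)\,\big\|B_T^{(1+\mathrm is)p/2}\cdots B_1^{(1+\mathrm is)p/2}\big\|_F^2\,ds.$$

For each $s$, the matrix $B=B_1^{(1+\mathrm is)p/2}$ satisfies $BB^*=B^*B=B_1^p$. Lemma 10 now gives (4). The case $p=2$ is Lemma 10 itself. For semidefinite factors, apply the result to $B_t+\delta I$ and let $\delta\to0$.

For SGD, $A_t^p=I-(1-(1-\eta)^p)x_tx_t^\top$, which gives the stated bound.

**Step 2: Elementary symmetric polynomials.** Let $\Lambda^k(B)$ be the matrix of $k\times k$ minors of $B$. It is multiplicative in $B$, and $\mathsf e_k(\lambda)=\|\Lambda^k(\Pi_T)\|_F^2$.

Minors are affine along rank-one directions. Writing $\mathsf d$ for the differential of $\Lambda^k$ at $I$, we obtain

$$\Lambda^k(A_t)^2=\Lambda^k(I-\nu x_tx_t^\top)=I-\nu\,\mathsf d(x_tx_t^\top).$$

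The expectation is $I-\nu\,\mathsf d(D)$, which is diagonal with entries $1-\nu\sum_{i\in S}\pi_i$ for $|S|=k$. Apply Lemma 10 to the symmetric matrix $\Lambda^k(A_t)$.

For one-hot designs, all factors in both steps are diagonal. Independence then gives equality. ∎

## Appendix C. Proof of the Comparison in Distribution (Theorem 4)

### C.1. Gradient flow with reflections

Put $q=\eta^2/4$. Cut $[0,\tau]$ at the points of a Poisson process of rate $q$, obtaining intervals of lengths $\tau_0,\dots,\tau_m$. Let $H_1,\dots,H_m$ be independent copies of the orthogonal matrix $I-2xx^\top$. Define

$$\widetilde\Pi=e^{-\nu\tau_mD/2}H_m\cdots e^{-\nu\tau_1D/2}H_1\,e^{-\nu\tau_0D/2}.$$

Let $\mathcal Q$ be the space of functions on $\mathbb R^{V\times V}$ spanned by products of two minors. The constant $1$ counts as a minor.

**Lemma 11 (Reflection identity)** *If $b=1$ and $T\sim\mathrm{Poisson}(\tau)$, then $\mathbb EF(\Pi_T)=\mathbb EF(\widetilde\Pi)$ for every $F\in\mathcal Q$.*

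**Proof** By the Cauchy–Binet formula, the finite-dimensional space $\mathcal Q$ is invariant under $F\mapsto F(B\,\cdot)$ for every matrix $B$. We may therefore define three linear operators on it:

$$\mathsf AF(\Pi)=\mathbb EF\big((I-\eta xx^\top)\Pi\big),\qquad \mathsf HF(\Pi)=\mathbb EF\big((I-2xx^\top)\Pi\big),$$

$$\mathsf DF(\Pi)=\frac{d}{ds}F(e^{-sD}\Pi)\Big|_{s=0}.$$

Every minor of $(I-sxx^\top)\Pi$ is affine in $s$. Hence $f(s)=F((I-sxx^\top)\Pi)$ is a polynomial of degree at most two. Every such polynomial satisfies

$$f(\eta)-f(0)=\frac\nu2f'(0)+q\big(f(2)-f(0)\big),$$

as one checks on $1$, $s$ and $s^2$. The derivative $f'(0)$ is linear in $xx^\top$, so its expectation is $\mathsf DF(\Pi)$. Therefore

$$\mathsf A-\mathsf I=\frac\nu2\mathsf D+q(\mathsf H-\mathsf I).$$

Since $T$ is Poisson, $\mathbb EF(\Pi_T)=(e^{\tau(\mathsf A-\mathsf I)}F)(I)$. Iterating Duhamel's formula gives

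$$e^{\tau(\mathsf A-\mathsf I)}=e^{-q\tau}\sum_{m\ge0}q^m\int_{\tau_0+\dots+\tau_m=\tau}e^{\nu\tau_0\mathsf D/2}\,\mathsf H\cdots\mathsf H\,e^{\nu\tau_m\mathsf D/2}\,d\tau_1\cdots d\tau_m,$$

where the $\tau_j$ are nonnegative. Because $e^{s\mathsf D}F=F(e^{-sD}\,\cdot)$, the right side applied to $F$ and evaluated at $I$ is $\mathbb EF(\widetilde\Pi)$. ∎

### C.2. Proof of Theorem 4

**Proof** Let $\Psi_k(\lambda)$ be the probability that independent $\mathrm{Bernoulli}(\lambda_i)$ variables sum to at least $k$. The argument has three steps.

**Step 1: Passing to the reflected flow.** The polynomial $\Psi_k$ is symmetric and affine in each variable. It is therefore a linear combination of $\mathsf e_0,\dots,\mathsf e_V$. When $\lambda$ lists the squared singular values of $\Pi$,

$$\mathsf e_j(\lambda)=\sum_{|S|=|S'|=j}\det(\Pi_{S,S'})^2,$$

and this function of $\Pi$ lies in $\mathcal Q$. By Lemma 11,

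$$\mathbb P(U\ge k)=\mathbb E\Psi_k(\lambda)=\mathbb E\Psi_k(\widetilde\lambda),$$

where $\widetilde\lambda_1\ge\dots\ge\widetilde\lambda_V$ are the squared singular values of $\widetilde\Pi$. They lie in $(0,1]$.

**Step 2: A pathwise bound.** By Horn's inequality, the product of the $j$ largest singular values is submultiplicative. The reflections are orthogonal and the $\tau_l$ sum to $\tau$, so

$$\sum_{i\le j}\log\widetilde\lambda_i\le-\nu\tau\sum_{i>V-j}\pi_i.$$

Taking determinants gives equality for $j=V$. On every path, $(\log\widetilde\lambda_i)_i$ is thus majorized by $(-\nu\tau\pi_i)_i$.

**Step 3: Schur convexity.** The function $u\mapsto\Psi_k(e^{u_1},\dots,e^{u_V})$ is Schur-convex on $(-\infty,0]^V$ [12]. We recall the argument. With the other coordinates fixed,

$$\Psi_k=c_0+c_1(\lambda_1+\lambda_2)+c_2\lambda_1\lambda_2,$$

where $c_1\ge0$ is the probability that the other variables sum to $k-1$. Moving $u_1$ and $u_2$ toward each other at fixed sum preserves $\lambda_1\lambda_2$ and lowers $\lambda_1+\lambda_2$. Such moves and permutations generate the majorization order.

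It follows that $\Psi_k(\widetilde\lambda)\le\Psi_k(e^{-\nu\tau\pi_1},\dots,e^{-\nu\tau\pi_V})$ on every path, which proves the bound. For one-hot designs the reflections commute with $D$. Then $\widetilde\lambda$ is a permutation of $(e^{-\nu\tau\pi_i})_i$, and equality holds. ∎

### C.3. Proof of Corollary 5 (Coupon-collector bounds)

**Proof** Given $\lambda$, let $\zeta_i\sim\mathrm{Bernoulli}(\lambda_i)$ be independent. Jensen's inequality, applied one coordinate at a time, gives $\mathbb E\Phi(\lambda)\le\mathbb E\Phi(\zeta)$. On $\{0,1\}^V$, the function $\Phi$ is a nondecreasing function of the coordinate sum. Theorem 4 therefore gives $\mathbb E\Phi(\zeta)\le\mathbb E\Phi(Z)$. The operator-norm bound is the case $\Phi=\max_i\lambda_i$.

For one-hot designs with $\eta=1$, the vector $\lambda$ lists the indicators of the unseen tokens, so equality holds.

For the last claim, take $\eta=1$. The contraction $\Pi_T$ fixes every vector orthogonal to all the samples. At least $V-\dim\mathrm{span}(x_0,\dots,x_{T-1})$ of the $\lambda_i$ thus equal $1$, and $U$ is at least this number. Apply Theorem 4. ∎

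## Appendix D. Proofs for Label Noise

Put $c=\eta\gamma\sigma^2$, $\beta=1-1/b$, $g_i=1-a_i$ and $G=\mathrm{diag}(g_i)$. In the stated step-size range,

$$g_i=\eta\pi_i(2-\gamma-\beta\eta\pi_i)\ge\eta\pi_i/2>0.$$

Since $M$ is positive and $M(I)\preceq(\max_ia_i)I$, its powers decay geometrically on symmetric matrices. Hence $\Sigma_t$ converges to $\Sigma_\infty=c(\mathrm{Id}-M)^{-1}D$. For one-hot designs, $\Sigma_\infty=\mathrm{diag}(v_i)$.

### D.1. Proof of Theorem 7 (Noise floor and averaged variance)

**Proof** For symmetric $Y$ and $Z$, expanding the commutators gives

$$\langle Z,Y-M(Y)\rangle=\operatorname{tr}(GZY)+\tfrac12\mathbb E\big\langle[A_0,Z],[A_0,Y]\big\rangle. \tag{9}$$

If $Z$ is a nondecreasing function of $Y$, the last term is nonnegative. Indeed, in an eigenbasis of $Y$ the inner product is $\sum_{j,l}(A_0)_{jl}^2(z_j-z_l)(y_j-y_l)$. We use this in three steps.

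**Step 1: The last iterate.** Taking $Y=Z=\Sigma_\infty$ in (9) and applying Cauchy–Schwarz gives

$$c\operatorname{tr}(D\Sigma_\infty)\ge\operatorname{tr}(G\Sigma_\infty^2)\ge\frac{(\operatorname{tr}D\Sigma_\infty)^2}{\sum_i\pi_i^2/g_i}.$$

Thus $\operatorname{tr}(D\Sigma_\infty)\le c\sum_i\pi_i^2/g_i=\sum_i\pi_iv_i$, which is the first claim.

**Step 2: Reducing the averaged risk to tail sums.** Let $h_i=2-\eta\pi_i$, $h=\mathrm{diag}(h_i)$ and $Y=(\mathrm{Id}-M)^{-1}h$. The weights $\pi_iw_{i,t}$ are bounded and tend to $h_i/\eta$ as $T-t\to\infty$. By (2), self-adjointness of $M$, and $c\pi_i=v_ig_i$,

$$\lim_{T\to\infty}2\eta T\,\mathbb E[\mathcal E(\bar W_T)]=\langle h,\Sigma_\infty\rangle=c\langle Y,D\rangle=\sum_iv_ig_iY_{ii}.$$

Set $r_i=h_i-g_iY_{ii}$. We must show that $\sum_iv_ir_i\le0$. Taking $Z=I$ in (9) gives $\sum_ir_i=0$, so

$$\sum_iv_ir_i=\sum_{k\ge2}(v_k-v_{k-1})\sum_{i\ge k}r_i.$$

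The $v_k$ are nonincreasing. It therefore suffices to prove $\sum_{i\ge k}r_i\ge0$ for every $k$.

**Step 3: Testing against a level set.** We adapt the level-set argument of [17] to matrices. As a function of $u=\eta\pi_i\in(0,1]$, the ratio $h_i/g_i$ has logarithmic derivative

$$-\frac2{u(2-u)}+\frac\beta{2-\gamma-\beta u}\le-2+2=0.$$

Hence $h_i/g_i$ is nondecreasing in $i$. Put $\theta=h_k/g_k$, so that $h_i-\theta g_i$ is nonnegative for $i\ge k$ and nonpositive for $i<k$.

Let $Z$ be the spectral projection of $Y$ onto $(\theta,\infty)$. By (9), $\operatorname{tr}(GZY)\le\operatorname{tr}(Zh)$. Therefore

$$\sum_{i\ge k}g_i(Y_{ii}-\theta)\le\operatorname{tr}\big(G(Y-\theta I)_+\big)\le\operatorname{tr}\big(Z(h-\theta G)\big)\le\sum_{i\ge k}(h_i-\theta g_i).$$

The terms in $\theta$ cancel, leaving $\sum_{i\ge k}r_i\ge0$. ∎

### D.2. Proof of Proposition 8 (Averaged risk at a finite horizon)

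**Proof** (a) The mean iterate follows gradient descent, so the bias does not depend on the design.

Let $\theta=\max\{\rho,2\gamma\sigma^2\}$, and note that $\theta\ge v_i$ for all $i$. Since $\theta a_i+c\pi_i=\theta-(\theta-v_i)g_i\le\theta$, induction gives $\Sigma_t\preceq\theta I$. By (5),

$$\Sigma_t-\rho(I-\eta D)^{2t}=\eta\gamma\sum_{s<t}(I-\eta D)^{t-1-s}C_s(I-\eta D)^{t-1-s},$$

where $\sigma^2D\preceq C_s\preceq(\sigma^2+\theta)D$. The variance is obtained by inserting this difference into (2), whose weights are nonnegative. For any two designs, the variances are thus within a factor $1+\theta/\sigma^2$.

(b) For $b=1$, all the $v_i$ are equal and $\Sigma_t=v_1I+(\rho-v_1)M^t(I)$. Let $R_t=M^t(I)-\mathrm{diag}(a_i^t)$. The difference of the two risks is $(\rho-v_1)K_T/(2T^2)$, where

$$K_T=\sum_{t<T}\sum_i\pi_iw_{i,t}(R_t)_{ii}.$$

We have $R_0=R_1=0$ and $\operatorname{tr}R_{t+1}=\operatorname{tr}R_t-\nu\operatorname{tr}(DR_t)$. In particular $\operatorname{tr}R_2=0$. Theorem 3 gives $\operatorname{tr}R_t<0$ for $t\ge3$. Hence

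$$K_3=\operatorname{tr}(DR_2)=-\operatorname{tr}(R_3)/\nu>0.$$

The $R_t$ decay geometrically, and telescoping gives $\sum_t\operatorname{tr}(DR_t)=0$. Therefore

$$\lim_{T\to\infty}K_T=\frac1\eta\sum_t\operatorname{tr}\big((2I-\eta D)R_t\big)=\frac2\eta\sum_t\operatorname{tr}R_t<0.\qquad∎$$

## Appendix E. Proofs for Critical Batch Size

### E.1. Proof of Proposition 9

**Proof** Since $T_\varepsilon$ depends only on $\pi$, it is enough to compare $N_\varepsilon$ with $N_\varepsilon^\circ$. There are three steps.

**Step 1: The upper bound.** A one-hot design leaves unseen rows unchanged. It thus has $\mathbb E\|\Pi_T\|_F^2\ge\sum_i(1-\pi_i)^{bT}$, with equality at $b=\eta=1$. So its value of $N_\varepsilon$ is $N_\varepsilon^\circ$. For any design, Theorem 3 with $b=\eta=1$ gives $N_\varepsilon\le N_\varepsilon^\circ$.

**Step 2: The lower bound.** We show that, for all $\eta$, $b$, $T$ and $i$,

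$$(M^T(I))_{ii}\ge(1-\pi_i)^{4bT}. \tag{10}$$

Summing over $i$ then gives $N_\varepsilon^\circ\le4N_\varepsilon$.

Positivity gives $M^T(I)\succeq(\min_ja_j)^TI$. If $\gamma\ge2$, then every $a_j\ge1$ and (10) follows. Otherwise put $r=\gamma/2<1$. With $u=\eta\pi_j$ we have $a_j=(1-u)^2+2ru(1-\pi_j)$.

- If $u\ge r$, then $\pi_j\le1/2$ gives $a_j\ge ru\ge r^2$.
- If $u<r$, then $2r\pi_j=u/b\le u$ gives $a_j\ge1-2u(1-r)\ge1-2r(1-r)\ge r^2$.

Thus $M^T(I)\succeq r^{2T}I$. Let $\omega=(1-\pi_i)^{2b}$. If $r\ge\omega$, this proves (10). If $r<\omega$, then

$$\eta\pi_i=r\cdot2b\pi_i\le\omega\log(1/\omega)\le1-\omega.$$

In that case $\phi_i\ge\omega$, and (10) follows from (8).

**Step 3: Sharpness of the factor four.** Take $\pi=(\frac{1-\delta}2,\frac{1-\delta}2,\delta)$ and $x_i=\pm\sqrt{\pi_i}$ with independent fair signs. Let $b=1$ and fix $\eta\in(0,2)$. On diagonal matrices $\mathrm{diag}(y)$, the map $M$ acts by

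$$y_i\mapsto(1-2\eta\pi_i)y_i+\eta^2\pi_i\sum_j\pi_jy_j.$$

Take $y=(\sqrt\delta,\sqrt\delta,1)$ and let $\delta\to0$. The first two coordinates are multiplied by $1-\nu/2+o(1)$, and the third by $1-2\eta\delta+o(\delta)$. Since $I\preceq\delta^{-1/2}\mathrm{diag}(y)$,

$$\mathbb E\|\Pi_T\|_F^2\le3\delta^{-1/2}\big(1-2\eta\delta+o(\delta)\big)^T.$$

On the other hand, $(1-\delta)^{N^\circ_\varepsilon}\le3\varepsilon$. Hence $\limsup_{\varepsilon\to0}N_\varepsilon/N_\varepsilon^\circ\le1/(2\eta)+o(1)$ as $\delta\to0$. Letting $\eta\to2$ shows that $1/4$ is optimal. ∎

### E.2. The Zipf example

Let $\pi_i=1/(iz)$ with $z\sim\log V$. Put $J(c)=\int_0^1e^{-c/u}\,du$, and define $c_\varepsilon$ by $J(c_\varepsilon)=\varepsilon$.

If $N\sim czV$, bounded convergence gives $V^{-1}\sum_i(1-\pi_i)^N\to J(c)$. Hence $N_\varepsilon^\circ\sim c_\varepsilon zV$. Likewise, $V^{-1}\sum_i\phi_i^{2T}\to J(c)$ when $\eta=2z$ and $T\sim cV/4$. Hence $T_\varepsilon\le(1+o(1))c_\varepsilon V/4$.

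Conversely, suppose that $\sum_i\phi_i^{2T}\le\varepsilon V$. The first term gives $\eta\le z(1+V^{1/(2T)})$. The bound $\phi_i^{2T}\ge1-2T\eta\pi_i$ gives $2\eta T\ge(1-\varepsilon)V$. Together these force $T\gtrsim\sqrt V/\log V$, and therefore $\eta\le(2+o(1))z$. The same limit, applied to the terms with $i\ge3$, now gives $T\ge(1-o(1))c_\varepsilon V/4$.

Thus $b^\circ_{\mathrm{crit}}\sim4z\sim4\log V$. ∎
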